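# Beyond One-Hot Columns: The Structure of Sparse Transition Matrices in State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

PD-SSM admits a cheap parallel scan because products of its transition matrices keep one nonzero entry per column. The scan would remain linear in the state size $N$ if the products kept $s$ nonzero entries per column, for any fixed $s$. We determine how much state size such a relaxation can save.

For invertible transitions, it saves only a constant factor. Every such model is exactly simulated by at most $s$ block-PD layers with blocks of size at most $12s$ and state size $2^{O(s^7)}N$. One layer suffices for unitary transitions, and one ordinary PD layer suffices when the transitions generate a finite group. Consequently, PD-SSM is optimal up to a constant among single-layer finite-state sparse models on *each* permutation automaton. For singular transitions, the answer changes: the worst-case size of a single-layer simulation with bounded blocks is $\Theta_s(N^s)$. We also show that blocks of size $s$ can be necessary, and that the constant for ordinary PD layers is superpolynomial in $s$.

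## 1 Introduction

State-space models (SSMs) can be trained in parallel because their updates compose by matrix multiplication. The structure of the transition matrices determines both the cost of this computation and the finite-state automata (FSAs) that the model can emulate. Diagonal matrices are cheap but limited in state tracking [14, 22], whereas dense matrices are expensive to multiply.

Terzić et al. [23] address this tension with *PD matrices*, which are products of a column one-hot matrix and a complex diagonal matrix. These matrices are closed under multiplication, multiply in linear time, and emulate every $N$-state FSA with state size $N$. Under unique state encodings, some $N$-state FSAs require size $N-1$ in any SSM.

That guarantee concerns the worst automaton. Many automata have far smaller encodings, and for these another sparse structure might be much more compact. The scan only requires products to stay sparse, and it would tolerate two or ten entries per column. This raises the following question:

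> *Can transition matrices whose products have a bounded number of nonzero entries per column be substantially more compact than PD matrices?*

The answer depends on invertibility, as summarized in Table 1.

- **Structure.** Every invertible family of this kind reduces to moving small blocks of coordinates and transforming each block. The overhead is independent of the state size, the alphabet and the sequence length (Theorem 1).
- **State tracking.** On every permutation automaton, PD-SSM matches the best single-layer finite-state sparse SSM up to a constant factor. Unique state encodings are not assumed (Corollary 1).
- **Optimality.** Without invertibility, the exponent of $N$ for a single layer is exactly $s$ (Theorem 2). We also give lower bounds on the constants in Theorem 1 (Proposition 1).

| Transitions with $s$-sparse products | Layers | Block size | State size |
|---|---|---|---|
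| Generating a finite group | 1 | 1 | $O_s(N)$ |
| Invertible and completely reducible | 1 | $\le 12s$ | $O_s(N)$ |
| Invertible | $\le s$ | $\le 12s$ | $O_s(N)$ |
| Arbitrary | 1 | $\le s$ | $O_s(N^s)$, tight |

*Table 1: The cost of exact simulation by block-PD layers.*

## 2 Background

### 2.1 State-Space Models

A layer computes
$$x_t=A_{\sigma_t}x_{t-1}+b_t,\qquad x_t\in\mathbb C^N,$$
in exact arithmetic. The inputs $\sigma_t$ may range over an infinite set. In a single layer, $b_t$ is a function of $\sigma_t$. In a stack, it is an affine function of the current states of earlier layers, with coefficients depending on $\sigma_t$.

For a word $w$, let $A_w$ be the corresponding matrix product, with the leftmost letter acting last. A layer *emulates* an FSA if a fixed function of $x_t$ always returns the automaton's state. In a *permutation automaton*, every letter permutes the states. All finite group word problems are of this kind.

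### 2.2 Sparsity and the Associative Scan

**Definition 1 (Uniform Sparsity).** A matrix is *$s$-sparse* if each column has at most $s$ nonzero entries. A family $(A_\sigma)$ is *uniformly $s$-sparse* if every product $A_w$ is $s$-sparse.

Rows are unrestricted. For such a family, each multiplication in the associative scan [3] costs $O(s^2N)$ operations.

**Example 1.** Let $S_{N+1}$ permute the coordinates of the sum-zero subspace of $\mathbb C^{N+1}$. In the basis $\mathbf e_i-\mathbf e_{N+1}$, all its matrices are 2-sparse. For $N\ge4$, no change of basis makes them PD, because the nonabelian simple group $\mathrm{Alt}(N+1)$ does not embed in $S_N$. One additional coordinate does make them PD. A structure theorem must therefore allow the state to grow.

## 3 Block-PD Structure of Sparse Transition Matrices

**Definition 2 (Block-PD Simulation).** Fix a decomposition $\mathbb C^n=\bigoplus_{\tau\in\Omega}Y_\tau$ into blocks. A matrix is *block-PD* if it maps each $Y_\tau$ into a single block $Y_{\pi(\tau)}$. Block-PD matrices $\rho_\sigma$ *simulate* $(A_\sigma)$ if there are linear maps $E,R$ such that
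$$A_w=R\rho_wE\quad\text{for every word }w,\text{ including the empty word.}$$

In that case, the recurrence $y_t=\rho_{\sigma_t}y_{t-1}+Eb_t$ with $y_0=Ex_0$ satisfies $Ry_t=x_t$. Blocks of size one give PD matrices. We leave their diagonal entries unrestricted and do not model the networks that generate them.

### 3.1 Invertible Transitions

A family is *completely reducible* if every invariant subspace has an invariant complement. This holds for finite groups and for unitary transitions, with or without a nonzero scalar decay gate. The proofs of all statements are collected in Appendix B.

**Theorem 1 (Structure of Invertible Sparse Transitions).** *There is a constant $C(s)=2^{O(s^7)}$ such that the following holds for every uniformly $s$-sparse family of invertible $N\times N$ matrices.*

1. *If the family is completely reducible, it has a block-PD simulation of size at most $C(s)N$ with blocks of size at most $12s$.*
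2. *If it generates a finite group, it has a PD simulation of size at most $C(s)N$.*
3. *In all cases, the state $x_t$ is a linear readout of a stack of at most $s$ block-PD layers, with total size at most $C(s)N$ and blocks of size at most $12s$.*

Example 1 shows that the blocks cannot in general be found by grouping the given coordinates. We construct them from linear functionals on the state, in three steps.

First, we assign each functional a *mass*, the average weighted support of its translates. Since rows can be dense, masses occur on many scales. We treat each scale modulo the lower ones.

Second, a functional of nearly minimal mass cannot split into two nontrivial parts that rarely interact. This confines it to a small neighborhood of one coordinate.

Third, if many small subspaces of such functionals occupy one neighborhood, some of them merge into a larger one. Hence there are only $O_s(N)$ maximal subspaces, and the transitions permute them.

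### 3.2 Consequences for FSA State Tracking

The next statement does not assume invertible matrices.

**Corollary 1 (Optimality on Each Permutation Automaton).** *Suppose that a single layer of size $N$ with uniformly $s$-sparse transitions emulates a permutation automaton and reaches finitely many state vectors. Then a single PD layer of size at most $C(2s+1)N$ emulates the same automaton. Its readout is an affine map followed by the original readout.*

Finiteness holds under the unique state encodings of [23]. It also permits any finite number of encodings per state.

## 4 Optimality Results

### 4.1 Singular Transitions

A singular transition can copy a coordinate and later erase the copy. This changes the exponent.

**Theorem 2 (Exact Exponent for General Transitions).**

1. *For $s\le N$, every uniformly $s$-sparse family has a block-PD simulation of size at most $s(3N)^s$ with blocks of size at most $s$.*
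2. *For every $r\ge5$, there is a uniformly $s$-sparse family of binary matrices of size $N=sr$ for which every block-PD simulation with blocks smaller than $r-1$ has at least $(N/s)^s$ blocks.*

### 4.2 Dependence on the Sparsity

**Proposition 1 (Lower Bounds on the Constants).**

1. *Every block-PD simulation of the unitary group $U(s)$ has a block of size at least $s$.*
2. *For $N=2^k$ with $k\ge2$, there is a family of 2-sparse $N\times N$ matrices that generates a finite group and whose PD simulations all have size $N^{\Omega(\log\log N)}$.*

The block size in Theorem 1(1) is thus optimal up to the factor 12. Taking $s=N$ in the second part shows that the constant in Theorem 1(2) is at least $s^{\Omega(\log\log s)}$. The same example shows that sparsity must be required of all products, since sparse generators do not suffice.

## 5 Conclusion

For invertible transitions, block-diagonal matrices and PD routing account for all uniform column sparsity, up to a constant factor in size and a bounded number of layers. On permutation automata, PD matrices alone suffice. With singular transitions, each additional entry per column can save another factor of order $N$ over a single layer with bounded blocks.

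**Limitations and Future Work.** The results concern exact representation and do not address training. Our bound on $C(s)$ is far too large to exclude practical gains at moderate $N$. For finite groups, the best constant lies between $s^{\Omega(\log\log s)}$ and $2^{O(s^7)}$, and we have not closed this gap. We also do not know whether one layer suffices in Theorem 1(3).

## Appendix A: Background

Besides Maschke's theorem and Frobenius reciprocity, we use the following facts about complex matrices. "Closed" always refers to the Zariski topology.

- **(F1)** A nonempty closed subsemigroup of $GL_N$ is a group. A closed group has finitely many connected components, each an irreducible variety. A unipotent group is conjugate to a group of unitriangular matrices [4].
- **(F2)** A closed group $G\le GL_N$ decomposes as $G_u\rtimes G_{\rm red}$. Here $G_u$ is connected, normal and unipotent, and the subgroup $G_{\rm red}$ acts completely reducibly [17].
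- **(F3)** In a closed matrix semigroup, every element has a power that lies in a subgroup [19].
- **(F4)** A closed group has a finite subgroup meeting every connected component [5].
- **(F5)** A finite subgroup of $GL_d$ has an abelian subgroup of index at most $(\sqrt{8d}+1)^{2d^2}$ (Jordan–Schur; see [6]).

The $s$-sparse matrices form a finite union of linear subspaces, so sparsity passes to closures.

## Appendix B: Proofs

### B.1 Weights and Scales

Consider a uniformly $s$-sparse family of invertible matrices. Let $G$ be the closure in $GL_N$ of its products. By (F1), this is a group of $s$-sparse matrices. It acts from the right on the space $U$ of row vectors.

Draw $g\in G$ by choosing a component uniformly and then sampling from a smooth positive density on it. For finite $G$, this is the uniform distribution. On each component, a polynomial vanishes either identically or with probability zero. The distribution of the zero pattern of any finite list of polynomials in $g$ is therefore invariant under translating $g$.

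Let $p_{ji}=\Pr[g_{ji}\ne0]$. The matrix $p$ has column sums at most $s$. Hence the weight vector $\lambda=\sum_{k\ge0}(p/2s)^k\mathbf 1$ satisfies
$$\lambda_j\ge1,\qquad \sum_j\lambda_j\le2N,\qquad (p\lambda)_j\le2s\lambda_j.$$
Write $\lambda(J)=\sum_{j\in J}\lambda_j$.

A *probe* is a pair $\xi=(g,i)$. Give the probes the product measure $\mu=\Pr\times\lambda$. Put $u(\xi)=(ug)_i$, and let $T(\xi)$ be the support of column $i$ of $g$. Then $|T(\xi)|\le s$, the value $u(\xi)$ depends only on the coordinates of $u$ in $T(\xi)$, and
$$\mu\{\xi:j\in T(\xi)\}\le2s\lambda_j.\tag{1}$$

For a finite set $Y\subset U$, let $\operatorname{supp}Y$ be the union of the supports of its members. Its *mass* is
$$m(Y)=\mathbb E\,\lambda(\operatorname{supp}(Yg))=\mu\{\xi:u(\xi)\ne0\text{ for some }u\in Y\}.$$
Mass is $G$-invariant. Invertibility gives $m(u)\ge1$ for $u\ne0$, and (1) gives
$$m(Y)\le2s\,\lambda(\operatorname{supp}Y).\tag{2}$$

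Fix a scale $t\ge1$ and define the invariant subspace
$$L=L(t)=\operatorname{span}\{u:m(u)<t\}.$$
Write $\bar u$ for the class of $u$ in $U/L$. Every $u\notin L$ has mass at least $t$.

Call a coordinate $j$ *heavy* if $\lambda_j\ge t/2s$. By (2), $\mathbf e_j\in L$ whenever $j$ is not heavy. A set of weight at most $at$ contains at most $2sa$ heavy coordinates. In particular, there are at most $4sN/t$ heavy coordinates in total.

We use the constants
$$h=12s,\qquad \eta=\frac1{4h},\qquad \Lambda=\frac{48s^2h}{\eta},\qquad B=h2^\Lambda,$$
$$\kappa=8sB(B+1)^h,\qquad \varepsilon_d=(16\kappa)^{d-h-1},\qquad \delta=\varepsilon_1/2.$$

### B.2 Localization

**Lemma 1.** *Let $u$ be a random vector with finitely many values, each satisfying*
$$u\notin L,\qquad m(u)\le 3t/2,\qquad \lambda(\operatorname{supp}u)\le6t.$$
*There are nonrandom coordinate sets $C_j$ with $\lambda(C_j)\le Bt/2s$ such that the following holds with probability at least $1/2$. For some heavy $j\in\operatorname{supp}u$, there is a vector $u'$ with*
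$$\operatorname{supp}u'\subseteq C_j\cap\operatorname{supp}u,\qquad \bar u'=\bar u,\qquad m(u')\le m(u)+\eta t.$$

*Proof.* Say that a coordinate set $C$ *cuts* the probe $\xi$ if $T(\xi)\cap\operatorname{supp}u$ meets both $C$ and its complement.

Fix a heavy $j$ that lies in $\operatorname{supp}u$ with positive probability, and condition on this event. Let $f(a)$ be the conditional probability that $a\in\operatorname{supp}u$, so that $\sum_a\lambda_af(a)\le6t$. For $1\le\ell\le\Lambda$, the set
$$C^{(\ell)}=\{a:f(a)\ge2^{-\ell}\}$$
contains $j$ and has weight at most $6t2^\Lambda=Bt/2s$.

Let $f^*(\xi)=\max_{a\in T(\xi)}f(a)$. If $C^{(\ell)}$ cuts $\xi$, then $2^{-\ell}\le f^*(\xi)$. Moreover, $\operatorname{supp}u$ then contains some $a\in T(\xi)$ with $f(a)<2^{-\ell}$, which has conditional probability at most $s2^{-\ell}$. Summing the geometric series gives
$$\sum_\ell\Pr[C^{(\ell)}\text{ cuts }\xi\mid j\in\operatorname{supp}u]\le2sf^*(\xi).$$
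By (1), $\int f^*d\mu\le\sum_a2s\lambda_af(a)\le12st$. Hence, for some $\ell$, the probes cut by $C^{(\ell)}$ have conditional expected measure at most
$$24s^2t/\Lambda=\eta t/2h.$$
Let $C_j$ be this set.

Now remove the conditioning. Let $Z$ be the set of probes cut by $C_j$ for at least one heavy $j\in\operatorname{supp}u$. There are at most $h$ such coordinates, so $\mathbb E\mu(Z)\le\eta t/2$. With probability at least $1/2$, we have $\mu(Z)\le\eta t$. Fix such a value of $u$.

List its heavy coordinates as $j_1,\dots,j_q$. Let $u_a$ be the restriction of $u$ to $C_{j_a}\setminus(C_{j_1}\cup\dots\cup C_{j_{a-1}})$. The remainder $u-\sum_a u_a$ has no heavy coordinate and lies in $L$.

For $\xi\notin Z$, the set $T(\xi)\cap\operatorname{supp}u$ lies within one piece or within the remainder. Thus at most one $u_a(\xi)$ is nonzero, and that value equals $u(\xi)$. For $a\ne a'$, it follows that
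$$m(u_a)\le m(u)+\eta t,\qquad m(u_a)+m(u_{a'})\le m(u)+2\eta t<2t.$$
So at most one piece lies outside $L$. Since $u\notin L$, exactly one does, and we take it as $u'$. ∎

### B.3 Counting the Blocks

**Definition 3 (Cells).** A subspace $F\subseteq U/L$ of dimension $1\le d\le h$ is a *cell* if there is a random vector $u$, with a finite set of values $Y$, such that:

- **(C1)** $\bar u\in F\setminus\{0\}$ and $m(u)\le(5/4+d\eta)t$ always;
- **(C2)** $m(Y)\le Bt$;
- **(C3)** $\Pr[\bar u\in F']\le\varepsilon_d$ for every proper subspace $F'\subset F$.

We call $u$ a *witness*. The bound in (C1) is at most $3t/2$.

Translates of cells are cells, so $G$ permutes the cells that are maximal under inclusion. If $u\notin L$ and $m(u)<5t/4$, then $\mathbb C\bar u$ is a cell with a constant witness. Hence the span of the maximal cells contains $L(5t/4)/L(t)$.

**Lemma 2.** *For each $d$, there are at most $8\kappa\delta^{-h}N/t$ maximal cells of dimension $d$.*

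*Proof.* Let $F_1,\dots,F_M$ be distinct maximal cells of dimension $d$, with witnesses taking values in $Y_1,\dots,Y_M$. Draw $k$ uniformly and then draw $u$ from the $k$-th witness.

*Step 1: Make the supports small.* For an independent random $g$, Markov's inequality shows that
$$\lambda(\operatorname{supp}(ug))\le6t\quad\text{and}\quad\lambda(\operatorname{supp}(Y_kg))\le4Bt\tag{3}$$
hold together with probability at least $1/2$. Fix a $g$ for which this remains true over the choice of $(k,u)$. After translating all cells and witnesses by $g$, we may assume that $g=I$.

Apply Lemma 1 to $u$ conditioned on (3). On an event of overall probability at least $1/4$, condition (3) holds and we obtain a pair $(j,u')$. Fix one pair for each such outcome. Give the outcome the *label* $(j,J)$, where $J$ is the set of heavy coordinates in $\operatorname{supp}u'$.

*Step 2: Find a common label.* Each $C_j$ contains at most $B$ heavy coordinates, and $|J|\le h$. Each $j$ therefore occurs in at most $(B+1)^h$ labels, and there are at most $\kappa N/t$ labels in total. For fixed $k$, condition (3) leaves at most $8sB$ choices of $j$, hence at most $\kappa$ labels.

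At least $M/8$ indices $k$ receive a label with conditional probability at least $1/8$. Each of them has a label of conditional probability at least $1/8\kappa$. Thus one label $(j,J)$ has this property for all $k$ in a set $\mathcal I$ with
$$|\mathcal I|\ge\frac{Mt}{8\kappa N}.\tag{4}$$

For $k\in\mathcal I$, let $v_k$ be $u'$ conditioned on $k$ and on this label. It is supported in $C_j$, has mass at most $(5/4+(d+1)\eta)t$, and has its class in $F_k\setminus\{0\}$. For every proper subspace $F'\subset F_k$,
$$\Pr[\bar v_k\in F']\le8\kappa\varepsilon_d=\varepsilon_{d+1}/2<1.\tag{5}$$
The class $\bar v_k$ always lies in $F^*=\operatorname{span}\{\bar{\mathbf e}_a:a\in J\}$. By (5), $F_k\cap F^*$ cannot be proper in $F_k$. So $F_k\subseteq F^*$ for all $k\in\mathcal I$, and $\dim F^*\le h$.

*Step 3: Merge.* For $F\subseteq F^*$, let $n(F)=|\{k\in\mathcal I:F_k\subseteq F\}|$. Choose $F$ maximizing $n(F)\delta^{\dim F}$. Then
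$$n(F)\ge|\mathcal I|\delta^h,\qquad n(F')\le\delta\,n(F)\quad\text{for all proper }F'\subset F.$$

Suppose that $|\mathcal I|\delta^h>1$. Then $F$ contains two distinct $F_k$, so $d+1\le\dim F\le h$. Let $v$ be the uniform mixture of those $v_k$ with $F_k\subseteq F$.

This mixture satisfies (C1) for $F$. It satisfies (C2) by (2), because all its values are supported in $C_j$. For a proper subspace $F'\subset F$, at most a $\delta$ fraction of the mixed indices have $F_k\subseteq F'$. For the others, (5) applies to $F_k\cap F'$. Therefore
$$\Pr[\bar v\in F']\le\delta+\varepsilon_{d+1}/2\le\varepsilon_{\dim F}.$$

So $F$ is a cell that strictly contains a maximal cell, a contradiction. Hence $|\mathcal I|\le\delta^{-h}$, and (4) gives the bound. ∎

### B.4 Proof of Theorem 1 (Structure of Invertible Sparse Transitions)

*Part 1.* Let $\mathcal M(t)$ be the external direct sum of the maximal cells at scale $t$. The group $G$ acts on it linearly and permutes the summands, which have dimension at most $h$. Summation is an equivariant map $\mathcal M(t)\to U/L(t)$ whose image contains $L(5t/4)/L(t)$.

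Put $t_k=(5/4)^k$. Then $L(t_0)=0$, and $L(t_k)=U$ for large $k$. The family and its closure $G$ have the same invariant subspaces, so complete reducibility gives
$$U\cong\bigoplus_kL(t_{k+1})/L(t_k).$$
Thus $U$ is a subquotient of $\mathcal M=\bigoplus_k\mathcal M(t_k)$. By Lemma 2,
$$\dim\mathcal M\le\sum_{k\ge0}8h^2\kappa\delta^{-h}N/t_k=40h^2\kappa\delta^{-h}N.$$
Since $\Lambda=O(s^4)$, $\log\kappa=O(s^5)$ and $\log(1/\delta)=O(s^6)$, this is $2^{O(s^7)}N$.

The dual representation $\rho$ on $\mathcal M^*$ is block-PD with the same block sizes. By duality, there are an invariant subspace $W\subseteq\mathcal M^*$ and an equivariant surjection $W\to\mathbb C^N$. Let $R$ be a linear extension of this surjection, and let $E:\mathbb C^N\to W$ be a linear section. Then $R\rho(g)E=g$ for all $g\in G$.

*Part 2.* Grouping blocks into orbits writes $\rho$ as a sum of induced representations $\operatorname{Ind}_H^GF$ with $\dim F\le12s$. By (F5), some $H_0\le H$ of index $2^{O(s^2\log 2s)}$ acts diagonally on $F$ in a suitable basis. The representation $\operatorname{Ind}_H^GF$ embeds in $\operatorname{Ind}_{H_0}^G(F|_{H_0})$, which consists of PD matrices. The dimension grows by the factor $[H:H_0]$, which we absorb into $C(s)$.

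*Part 3.* Write $G=G_u\rtimes G_{\rm red}$ as in (F2). The orbit $G_u\mathbf e_i$ is irreducible and lies in a finite union of coordinate subspaces of dimension at most $s$. It therefore lies in one of them. Its span is a $G_u$-invariant space of dimension at most $s$. By (F1), every product of $s$ factors $a-I$ with $a\in G_u$ annihilates $\mathbf e_i$.

Let $V_\ell$ be the space annihilated by all products of $\ell$ such factors. Then
$$0=V_0\subseteq V_1\subseteq\dots\subseteq V_s=\mathbb C^N$$
is a $G$-invariant flag, and $G_u$ acts trivially on its successive quotients. Choose $G_{\rm red}$-invariant complements $V_\ell=V_{\ell-1}\oplus W_\ell$. Let $\tilde A_\sigma\in G_{\rm red}$ be the projection of $A_\sigma$.

The $W_\ell$-component of the state obeys
$$x^\ell_t=\tilde A_{\sigma_t}x^\ell_{t-1}+\tilde b^\ell_t,$$
where, given $\sigma_t$, the term $\tilde b^\ell_t$ is affine in $x_{t-1}\bmod V_\ell$. Since $x_{t-1}=A_{\sigma_t}^{-1}(x_t-b_t)$, it is also affine in the current components $x_t^{\ell+1},\dots,x_t^s$.

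The group $G_{\rm red}\le G$ is $s$-sparse and completely reducible. Part 1 therefore simulates each of these recurrences with one layer, in the order $\ell=s,\dots,1$. The extra factor $s$ in size is absorbed into $C(s)$. ∎

### B.5 Proof of Corollary 1 (Optimality on Each Permutation Automaton)

We first extract a finite group from a semigroup.

**Lemma 3.** *Let $S$ be a closed matrix semigroup, and let $\varphi:S\to\Gamma$ be a homomorphism with closed fibers onto a finite group. Then $S$ contains a finite group $H$ with $\varphi(H)=\Gamma$. Its identity may be a singular idempotent.*

*Proof.* By (F3), $S$ contains idempotents. Choose one, $e$, of minimal rank. A power of any $a\in eSe$ lies in a subgroup, with identity $f$ say. Then $ef=fe=f$, so $f=e$ by minimality. Hence $eSe$ is a closed group of invertible maps of $\operatorname{im}e$. It maps onto $\Gamma$ because $\varphi(e)=1$. Since $\varphi$ is constant on components, (F4) provides $H$. ∎

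Let $X$ be the finite set of reachable state vectors. Choose a word $z$ whose action on $X$ has minimal rank. After passing to a power, $z$ also acts as the identity on the automaton.

Replace each letter $\sigma$ by $z\sigma$, and replace the initial vector by its image under $z$. The new layer is uniformly $s$-sparse and emulates the same automaton. By minimality of the rank, its letters permute $X'=z(X)$.

These affine maps fix the centroid $c$ of $X'$. Their linear parts therefore generate a finite group $\Gamma$ on $W=\operatorname{span}(X'-c)$. The closure of the products of the linear parts is $s$-sparse, preserves $W$, and restricts onto $\Gamma$. Lemma 3 gives a finite group $H$ in this closure, whose identity $e$ fixes $W$ pointwise.

The matrices $a+I-e$ with $a\in H$ form a finite group of invertible $(2s+1)$-sparse matrices. This group also restricts onto $\Gamma$. Lift each letter to it and apply Theorem 1(2). The resulting PD layer computes a state $y_t$ for which $Ry_t+c$ is the state of the modified layer. ∎

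### B.6 Proof of Theorem 2 (Exact Exponent for General Transitions)

*Part 1.* Let $Z$ be the set of vectors $v$ such that every $A_wv$ has at most $s$ nonzero entries. It contains the basis vectors and is mapped into itself by each $A_\sigma$.

Cover $Z$ by the $\binom Ns$ coordinate subspaces of dimension $s$. If a member $Y$ of the cover is not contained in $Z$, some $A_w$ has $s+1$ rows that are nonzero as functionals on $Y$. Each vector in $Y\cap Z$ is annihilated by one of them. Replace $Y$ by the corresponding $s+1$ hyperplanes.

After at most $s$ rounds, $Z$ is a union of at most $\binom Ns(s+1)^s\le(3N)^s$ subspaces $Y_\tau$. Each $A_\sigma Y_\tau$ is a subspace of this finite union, so it lies in one member. This defines a block-PD action on the external direct sum of the $Y_\tau$. Summation is an equivariant surjection onto $\mathbb C^N$, which gives the simulation. ∎

For the lower bounds, fix a block map $\pi_\sigma$ for each $\rho_\sigma$, and let $\pi_w$ denote their compositions. In any simulation, $W=\sum_w\rho_wE\mathbb C^N$ is invariant, and $R:W\to\mathbb C^N$ is an equivariant surjection.

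**Lemma 4.** *Consider a simulation with blocks of size at most $\beta$ of a family that generates a finite monoid. Let $\mathcal S$ be a semigroup of words whose matrices all have image $\Delta$ and act invertibly on $\Delta$. Put $\varphi(w)=A_w|_\Delta$ and $\Gamma=\varphi(\mathcal S)$, and let $\Delta_0\subseteq\Delta$ be irreducible under $\Gamma$.*

*Then there are a block $\tau$ and a subgroup $K\le\Gamma$ that preserves a nonzero subspace of $\Delta_0$ of dimension at most $\beta$, such that for $w,w'\in\mathcal S$,*
$$\pi_w(\tau)=\pi_{w'}(\tau)\ \Longrightarrow\ \varphi(w)K=\varphi(w')K.$$

*Proof.* Choose $z\in\mathcal S$ with $\pi_z$ of minimal rank. After passing to a power, $\varphi(z)=1$. Let $\Omega_0=\operatorname{im}\pi_z$. Every word in $z\mathcal S$ maps all blocks into $\Omega_0$ and, by minimality, permutes $\Omega_0$. The pairs $(\pi_w|_{\Omega_0},\varphi(w))$ with $w\in z\mathcal S$ thus form a finite group $\Gamma_0$ that projects onto $\Gamma$.

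Take the closure of the triples $(\rho_w,\pi_w,A_w)$ with $w\in z\mathcal S$, viewing $\pi_w$ as a binary matrix. The last two entries range over finite sets. The block structure, the invariance of $W$ and the equivariance of $R$ all persist in the closure. Lemma 3 gives a finite group $H$ in it that maps onto $\Gamma_0$. Let $e$ be the first entry of its identity.

The group $H$ permutes the summands of $\operatorname{im}e=\bigoplus_{\tau\in\Omega_0}eY_\tau$, and $R$ maps the submodule $eW$ onto $\Delta$. By Maschke's theorem, there is a nonzero $H$-map $\operatorname{im}e\to\Delta_0$. It is nonzero on some $eY_\tau$. The image of this summand has dimension at most $\beta$ and is preserved by the stabilizer of $\tau$.

Let $K$ be the projection to $\Gamma$ of the stabilizer of $\tau$ in $\Gamma_0$. If $\pi_w(\tau)=\pi_{w'}(\tau)$, then $zw$ and $zw'$ give the same left coset of that stabilizer. Projecting to $\Gamma$ proves the claim. ∎

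*Part 2.* Split $\mathbb C^{sr}$ into $s$ banks of $r$ coordinates. Take as letters the elements of $\mathrm{Alt}(r)^s$, acting on the banks separately, and letters $c_1,\dots,c_s$, where $c_i$ overwrites every bank with bank $i$. In any product, each output bank is a permuted copy of one input bank. The family is therefore uniformly $s$-sparse.

Let $\mathcal S$ consist of the words whose last action is some $c_i$. Let $\Delta\cong\mathbb C^r$ be the space on which all banks agree, and let $\Delta_0$ be its sum-zero subspace. Here $\Gamma=\mathrm{Alt}(r)$ acts irreducibly on $\Delta_0$, which has dimension $r-1$. The subgroup $K$ of Lemma 4 is therefore proper, and so it has index at least $r$.

Suppose that two letters $a,a'\in\mathrm{Alt}(r)^s$ send $\tau$ to the same block. Then so do $c_ia$ and $c_ia'$ for every $i$. Since $\varphi(c_ia)=a_i$, Lemma 4 gives $a_iK=a_i'K$ for every $i$. Hence there are at least $r^s$ distinct blocks $\pi_a(\tau)$. ∎

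### B.7 Proof of Proposition 1 (Lower Bounds on the Constants)

*Part 1.* Choose a word $z$ with $\pi_z$ of minimal rank, and put $q=|\Omega|!$. Each word $(z\sigma)^q$ maps all blocks into $\operatorname{im}\pi_z$ and fixes every block there. The matrices $(A_zA_\sigma)^q$ exhaust $U(s)$. Under the semigroup generated by these words, $\mathbb C^s$ is thus an irreducible subquotient of the simulation with nonzero action. It must be a composition factor of a single block.

*Part 2.* We use Schur's spin construction [21]. Put $r=2k$, and take pairwise anticommuting Pauli strings $\gamma_1,\dots,\gamma_r$ of size $2^k$ with $\gamma_i^2=I$. The 2-sparse matrices $(\gamma_i-\gamma_j)/\sqrt2$ generate a group $G$ with $G/\{\pm I\}\cong S_r$. Lifts of disjoint transpositions anticommute, so every lift of a double transposition squares to $-I$.

By Lemma 4, applied to all words, a PD simulation has size at least $[G:K]$ for some subgroup $K$ preserving a line. Let $K_0$ be the kernel of the action on that line. The quotient $K/K_0$ is cyclic, so its order is at most the largest element order in $G$, which is at most $2^{r+1}$. Since $-I\notin K_0$, the group $K_0$ embeds as a subgroup $P\le S_r$ containing no double transposition.

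Two 3-cycles with distinct, intersecting supports generate a group containing a double transposition. The distinct supports of 3-cycles in $P$ are therefore disjoint. Deleting one point from each leaves a set $D$ with $|D|\ge2r/3$ such that $P'=P\cap\operatorname{Sym}(D)$ has no 3-cycle.

We now follow Bochert's argument (see [7]). Let $D_0\subseteq D$ be a smallest set with trivial pointwise stabilizer in $P'$. If $|D_0|>|D|/2$, then some nonidentity element of $P'$ is supported in $D_0$. Say that it moves $a$. By minimality, some element of $P'$ fixes $D_0\setminus\{a\}$ and moves $a$. The two supports meet only in $a$, so the commutator is a 3-cycle, a contradiction.

Thus $|D\setminus D_0|\ge r/3$, and $P$ meets $\operatorname{Sym}(D\setminus D_0)$ trivially. Consequently,
$$[G:K]\ge2^{-r}[S_r:P]\ge2^{-r}\lceil r/3\rceil!=N^{\Omega(\log\log N)}.\qquad∎$$

## Appendix C: Related Work

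**Matrix Structures in SSMs.** The closest work is [23], which proves worst-case optimality of PD matrices. Flash PD-SSM [24] makes their generation cheaper and retains the emulation guarantee. Block-diagonal transitions were studied in [8]. Recent analyses classify SSMs by circuit complexity [15] or by the groups and monoids that they realize [18, 22]. We know of no earlier bound that compares PD matrices with all uniformly sparse families at a given state size.

**Rigidity of Group Actions.** Invertible 1-sparse matrices are monomial, and MacWilliams' theorem [12] extends this description to Hamming isometries between linear codes. Theorem 1 treats groups that distort Hamming weight by a bounded factor. The passage from uniformly bounded distortion to exact invariance is in the spirit of Schlichting [20], Bergman and Lenstra [2], and the effective form of Wagner's theorem in [10]. Those results produce one invariant subgroup or subspace, whereas we need an invariant family of linearly many small subspaces. For finite groups, Meshulam's inequality [16] relates the support of a single matrix coefficient to dimension. Theorem 1 also covers infinite groups and controls all constituents together, however small they are relative to $N$.

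**Proof Techniques.** The choice of threshold in Lemma 1 is a form of region growing [11]. Turning an invariant union of subspaces into a deterministic block model, as in Theorem 2(1), is the linear hull idea of Bell and Smertnig [1]; sparsity supplies the count. The cost of copying in Theorem 2(2) has a precedent in the exponential transformation degree of the opposite of the full transformation monoid [13]. Permutation degrees of double covers like those in Proposition 1 are studied in [9].
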